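# The Exact Error Floor of Actor-Critic over a Markovian Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the policy gradient can be made from one continuing trajectory. Dong, Wang and Cui bound the expected gradient norm of importance-corrected momentum actor-critic by vanishing terms plus a multiple of the mismatch between the stationary and discounted policy gradients. We show that, in every norm, the best multiple available to any learner is the centering constant $\max\mathbb E\|Y-\mathbb EY\|$, taken over random matrices $Y$ in the unit ball. The lower bound allows an infinite trajectory and unlimited computation. A normalized actor matches it with an $\mathcal O(K^{-1/3})$ transient after $K$ updates. The constant equals one exactly for Euclidean norms. For the nuclear norm on $m\times n$ matrices with $r=\min\{m,n\}\ge4$, it equals $2-2/r$, and an explicit blend of Muon and gradient ascent attains it without knowing the mismatch. The multiple is exactly $2$ for Muon with the polar factor, and exactly $(1+\sqrt r)/2$ for the best method that moves in the span of the scores. Muon has a rank-free floor only if it runs logarithmically many Newton-Schulz recursions.

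**Keywords:** actor-critic methods, biased gradients, minimax lower bounds, Muon

## 1 Introduction

An actor-critic (AC) method [2] that never restarts samples its states from the stationary distribution, while the discounted policy gradient (PG) weights them by discounted visitation. Its mean update is therefore biased [3, 4] and need not be a gradient field [5]. Dong, Wang and Cui [1] quantify the consequence for AC with importance-corrected momentum (ICM) [6, 7]. Their actors are stochastic gradient descent with momentum (SGDM), its normalized and adaptive variants (NSGDM and AdaNorm), and Muon [8], which applies Newton-Schulz orthogonalization (NSO) to the momentum [9, 10].

As the number and the length of the frames grow, one term of their nuclear-norm bounds survives. It is the mismatch $\epsilon_{\rm dist}$, multiplied by $1+\chi\ge2$ for Muon, where $\chi$ measures the inexactness of NSO, and by a factor of order $\sqrt r$ for the other actors.

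**Research gaps.** For Euclidean bias of size $\delta$, Ajalloeian and Stich [11] show that SGD reaches gradient norm $\delta$ and can stall there. Shyam and Bullins [12] study the limits of biased derivative oracles for finding stationary points. Recent lower bounds for policy gradients [13] and for nuclear-norm stationarity [14, 15], and the separation of Muon from SGD in [16], concern the number of oracle calls. They leave three questions about the attainable accuracy open.

- i. In [1], factors such as $1+\chi$ are attributed to the proof technique. Shifting the gradient by the bias forces only the factor one. Can some learner attain it?
- ii. In [1], the factor $\sqrt r$ is argued to be a limit of descent arguments. Is it also a limit of the algorithms, on actual Markov decision processes (MDPs)?
- iii. The Muon bound of [1] needs order $\log r$ NSO recursions. What is the floor with fewer?

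**Our contributions.** We answer all three questions under the assumptions of [1].

- *The minimax floor in every norm.* The optimal factor is the centering constant of the norm (Corollary 7). The lower bound uses two-action MDPs that mix in ten steps. The matching actor has a transient no larger than that of [1] with $\chi=1$.
- *Its value and an explicit optimal actor.* The factor one is attainable only in Euclidean norms (Theorem 8). In the nuclear norm with $r\ge4$, the factor is $2-2/r$ (Theorem 10). So the floor $2\epsilon_{\rm dist}$ of [1] can be lowered by a fraction $1/r$ and by no more.
- *The floors of existing actors.* SGDM and AdaNorm have the factor $(1+\sqrt r)/2$, and no span method does better. Exact Muon has the factor $2$. We also determine the factor of Muon at every NSO depth up to absolute constants (Corollaries 13 and 14).

To our knowledge, the minimax floor was not known exactly in a non-Euclidean norm, even for a black-box biased gradient oracle. Appendix A fixes the notation.

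## 2 Problem Description

An *instance* consists of an MDP $(\mathcal S,\mathcal A,\mathbb P,R,\gamma)$ with $|R|\le R_r$ and $\gamma\in(0,1)$, an initial distribution $\rho$, and policies $\pi_W$ with $W\in\mathbb R^{m\times n}$. Let $V_W$ and $Q_W$ be the discounted value functions, and let $J(W):=(1-\gamma)\mathbb E_{s\sim\rho}V_W(s)$. Steps are measured in a norm $\|\cdot\|$ and gradients in its dual $\|\cdot\|_\dagger$.

**Mismatch.** Let $\mu_W$ be the stationary distribution under $\pi_W$. The stationary PG and the mismatch are

$$
g(W):=\mathbb E_{\mu_W\otimes\pi_W}\big[(Q_W(s,a)-V_W(s))\nabla\log\pi_W(a|s)\big],\qquad
\epsilon_\dagger:=\sup_W\|g(W)-\nabla J(W)\|_\dagger .
$$

For the nuclear norm, $\epsilon_\dagger$ is the quantity $\epsilon_{\rm dist}$ of [1].

**Learners.** A learner knows the whole instance except the kernel $\mathbb P$. It chooses actions along one trajectory from $s_0\sim\rho$ by any randomized, history-dependent rule. Its output $\widehat W$ is a measurable function of its random seed and of the trajectory, which may be infinite.

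**Centering constant.** We define

$$
C_\dagger:=\max\big\{\mathbb E\|Y-\mathbb EY\|_\dagger:\ Y\text{ a random matrix with }\|Y\|_\dagger\le1\big\},\tag{1}
$$

and write $C_*$ for the nuclear norm. Related centering and mean-distance constants occur in Banach space theory [17, 18].

## 3 Certified ICM Actors over a Single Trajectory

### 3.1 Policy Gradient and Momentum

We use the ICM-AC loop of [1] and change only its step. After a warm-up frame, frame $k$ continues the trajectory for $T$ transitions under $\pi_{W_k}$. Let $\hat V$ be the ridge-regularized critic of [1] fitted on the previous frame. With $(s_t,a_t)$ denoting the samples of frame $k$, put

$$
\hat g_k(W):=\frac1T\sum_{t=0}^{T-1}\Big[\sum_{l=t}^{T-1}\gamma^{l-t}R(s_l,a_l)+\gamma^{T-t}\hat V(s_T)-\hat V(s_t)\Big]\nabla\log\pi_W(a_t|s_t),
$$

$$
G_k:=\hat g_k(W_k),\qquad 
\widetilde G_k:=\hat g_k(W_{k-1})\prod_{t=0}^{T-1}\frac{\pi_{W_{k-1}}(a_t|s_t)}{\pi_{W_k}(a_t|s_t)} .
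$$

Starting from $W_1=0$ and $M_1=G_1$, the loop runs

$$
M_k=(1-\eta)G_k+\eta\,(M_{k-1}+G_k-\widetilde G_k),\qquad W_{k+1}=W_k+\beta N(M_k).\tag{2}
$$

It returns $\widehat W$ drawn uniformly from $W_1,\dots,W_K$.

### 3.2 Minimax-Regret and Blended Actors

The analysis of [1] asks that $N(M)$ be aligned with $M$. We ask instead that it serve every gradient near $M$.

**Definition 1 (Certificate).** A measurable map $N$ with $\|N(M)\|\le1$ has the *certificate* $(\varphi,\lambda)$ *at level* $\delta$, where $\lambda>0$, if

$$
\|Z\|_\dagger\le\varphi\delta+\lambda\langle Z,N(M)\rangle\qquad\text{whenever }\|Z-M\|_\dagger\le\delta .
$$

An alignment factor $\chi$, meaning $\langle M,N(M)\rangle\ge\|M\|_\dagger/\chi$, gives the certificate $(1+\chi,\chi)$ at every level, because

$$
\|Z\|_\dagger\le\delta+\chi\langle M,N(M)\rangle\le(1+\chi)\delta+\chi\langle Z,N(M)\rangle.\tag{3}
$$

Our first actor minimizes the worst-case regret against steepest ascent:

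$$
N^{\rm reg}_\delta(M)\in\operatorname*{arg\,min}_{\|N\|\le1}\ \max_{\|Z-M\|_\dagger\le\delta}\big\{\|Z\|_\dagger-\langle Z,N\rangle\big\}.\tag{4}
$$

Ties are broken by the smallest Frobenius norm. Steepest ascent along $M$ corresponds to the midpoint heuristic of minimax-regret optimization [19].

Our second actor is explicit and is designed for the nuclear norm. For an NSO order $\kappa\ge2$, let

$$
f(x):=x\sum_{i=0}^{\kappa-1}4^{-i}\binom{2i}{i}(1-x^2)^i .
$$

The Muon direction $\Theta_P(M)$ after $P$ recursions keeps the singular vectors of $M$ and has singular values $f^P(\sigma_i(M)/\|M\|_F)$, where $f^P$ is the $P$-fold composition. We write $\Theta_\infty(M)$ for the polar factor and set $\Theta_P(0)=0$. For $r\ge4$ and a threshold $b>0$, the *blended actor* is given by

$$
A(M):=\langle M,\Theta_P(M)\rangle,\qquad
U(M):=2M+\Big(1-\frac4r\Big)A(M)\Theta_P(M),\qquad
N^{\rm bl}_b(M):=\frac{U(M)}{3\max\{b,A(M)\}}.\tag{5}
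$$

It costs $\mathcal O(mn)$ operations more than Muon. The direction $\|M\|_*\Theta_\infty(M)$ is that of spectral descent [20], and mixtures of Muon and gradient directions appear in [21]. The weights in (5) come from the sharp inequality (14) below.

## 4 Generic Analysis of the Error Floor

We work under the two assumptions of [1].

**Assumption 1.** The policy densities are positive and differentiable in $W$. The score $\nabla\log\pi_W(a|s)$ has nuclear norm at most $R_\pi$ and is $L_\pi$-Lipschitz in $W$ from the spectral to the nuclear norm.

**Assumption 2.** For every $W$ and every start state, the state after $\tau_{\rm mix}<\infty$ steps is within total variation $1/4$ of $\mu_W$.

**Definition 2 (Floor factor).** Fix $\gamma$, $m$, $n$ and the norm. Let $\mathfrak M(\delta)$ be the class of instances that satisfy both assumptions with $R_r=R_\pi=L_\pi=1$ and $\tau_{\rm mix}\le10$, and that have $\epsilon_\dagger\le\delta$. For a set $\mathcal L$ of learners, let

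$$
\mathcal R_{\mathcal L}(\delta):=\inf_{\mathcal L}\ \sup_{\mathfrak M(\delta)}\ \mathbb E\|\nabla J(\widehat W)\|_\dagger,\qquad
\Phi(\mathcal L):=\sup_{\delta>0}\frac{\mathcal R_{\mathcal L}(\delta)}{\delta}.
$$

The *floor factor* of an actor is $\Phi$ of the set of all its tunings, including the choices of $K$ and $T$. We omit $\mathcal L$ when it contains all learners.

The numerical constants in this definition play no role in the upper bounds.

### 4.1 A Lower Bound for Every Learner

The following theorem is proved in Appendices B and C.

**Theorem 3 (Lower bound).** Let $Y$ take $d\ge2$ values, each with $\|Y\|_\dagger\le1$ and $\|Y\|_*\le\Lambda$. Let $0<\alpha\le1/3$ and $0<\delta\le\gamma(1-\gamma)\alpha^2/(12\Lambda)$. There is a prior on instances in $\mathfrak M(\delta)$, differing only in their kernels, under which every learner satisfies

$$
\mathbb E\|\nabla J(\widehat W)\|_\dagger\ \ge\ \big(1-(d+1)\alpha\big)\,\delta\;\mathbb E\|Y-\mathbb EY\|_\dagger .\tag{6}
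$$

For the nuclear norm with $r\ge2$, one may take $\Lambda=1$ and replace the right side by $(1-3\alpha)(2-2/r)\delta$.

A learner that finds a zero of $g$ has error at most $\delta$. To force a larger error, we use a recurrent class in which $g$ is the constant field $\delta\,\mathbb EY$ while the return is identically zero. It couples two oppositely ordered two-step decisions, of the kind that Nota and Thomas [5] use to show that the mean update is not a gradient.

A state that the learner usually misses then carries a bounded random return. At every $W$, its gradient is distributed approximately as $\delta(\mathbb EY-Y)$. That scalar functions can realize prescribed gradient distributions is classical in the theory of Young measures [22]. We need a smooth version with explicit constants.

**Remark 1 (Finite ergodic instances).** For learners with a fixed finite budget of transitions, the bound holds, up to an arbitrarily small loss, on finite MDPs with positive kernels. In Appendix C, $\nabla J(W)$ is Lipschitz in the hidden parameter uniformly in $W$, so the prior can be moved to a finite grid. Now mix each row of the kernel with the uniform distribution, with weight $\varepsilon$. Discounting and the minorization in Lemma 15 show that $Q_W$, the discounted visitation and $\mu_W$ move by $\mathcal O(\varepsilon)$, uniformly in $W$. Hence so do $g$ and $\nabla J$. The law of the observations moves by at most $\varepsilon$ times the budget, and we let $\varepsilon\to0$.

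### 4.2 A Matching Upper Bound

We take the following estimates from [1], with the critic error replaced by its deterministic bound given there. Let $\mathcal F_k$ be the history through frame $k$.

**Lemma 4 ([1, Lemmas 2 and 5–7]).** Let Assumptions 1 and 2 hold, and suppose that all steps have spectral norm at most $\beta\le1/(TR_\pi)$. Put $D_k:=\mathbb E[G_k|\mathcal F_{k-1}]-g(W_k)$ and $\widetilde D_k:=\mathbb E[\widetilde G_k|\mathcal F_{k-1}]-g(W_{k-1})$. Then $\nabla J$ is $L$-Lipschitz from the spectral to the nuclear norm, and

$$
\|G_k\|_*\le R_g,\qquad \|D_k\|_*\le B_F,\qquad \|D_k-\widetilde D_k\|_*\le D_F\beta,
$$

$$
\|G_k-\widetilde G_k\|_F\le C_F\beta,\qquad \mathbb E\big\|G_k-\mathbb E[G_k|\mathcal F_{k-1}]\big\|_F^2\le\bar\sigma^2 .
$$

The constants depend only on $R_r,R_\pi,L_\pi,\tau_{\rm mix},\gamma,T$ and the ridge parameter. As functions of $T$, they satisfy $L,R_g=\mathcal O(1)$, $B_F,D_F=\mathcal O(1/T)$, $\bar\sigma=\mathcal O(T^{-1/2})$ and $C_F=\mathcal O(T)$.

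The next two statements are proved in Appendix D. Let $\Delta_1:=\sup J-J(W_1)\le2R_r$.

**Lemma 5.** For every norm and every $\delta>0$, the direction (4) has the certificate $(C_\dagger,1)$ at level $\delta$.

**Theorem 6 (Certified actors).** Let Assumptions 1 and 2 hold, and let $N$ have the certificate $(\varphi,\lambda)$ at a level $\delta\ge\epsilon_\dagger$. Definition 1 need only hold at the values that $M_k$ can take. For $\eta\in[0,1)$ and $TR_\pi\beta\le1$, the loop (2) satisfies

$$
\begin{aligned}
\mathbb E\|\nabla J(\widehat W)\|_\dagger\le{}&\varphi\delta+\lambda\Big[\frac{\Delta_1}{\beta K}+\frac{L\beta}2\Big]+(1+\lambda)\Big[B_F+\frac{\eta D_F\beta}{1-\eta}\Big]\\
&+(1+\lambda)\kappa_\dagger\Big[\frac{\bar\sigma}{K(1-\eta)}+\sqrt{1-\eta}\,\bar\sigma+\frac{\eta C_F\beta}{\sqrt{1-\eta}}\Big].
\end{aligned}\tag{7}
$$

In particular, for $c>0$ and $K\ge(cTR_\pi)^{3/2}$, the schedule $1-\eta=K^{-2/3}$, $\beta=cK^{-2/3}$ gives

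$$
\mathbb E\|\nabla J(\widehat W)\|_\dagger\le\varphi\delta+(1+\lambda)(B_F+cD_F)+\frac{\lambda\Delta_1/c+(1+\lambda)\kappa_\dagger(2\bar\sigma+cC_F)}{K^{1/3}}+\frac{\lambda cL}{2K^{2/3}}.\tag{8}
$$

With the certificate (3), this recovers [1, Theorem 9]. With Lemma 5, it lowers the factor $1+\chi$ to $C_\dagger$ while keeping $\lambda=1$.

**Corollary 7 (Minimax floor).** For every norm, $\mathcal R(\delta)\le C_\dagger\delta$ for all $\delta>0$, and

$$
\Phi=\lim_{\delta\downarrow0}\frac{\mathcal R(\delta)}{\delta}=C_\dagger .
$$

*Proof.* Insert Lemma 5 in (8), let $K\to\infty$, and then let $T\to\infty$. The constants are uniform over $\mathfrak M(\delta)$, so $\mathcal R(\delta)\le C_\dagger\delta$. For the converse, apply (6) to a finitely supported maximizer in (1), which exists by Appendix A, with $\alpha^2=12\Lambda\delta/[\gamma(1-\gamma)]$. ∎

**Remark 2 (Biased gradient oracles).** The same constant governs the maximization of a bounded smooth function from an oracle $g$ with $\|g-\nabla J\|_\dagger\le\delta$. All instances in Theorem 3 have the same $g$, so the lower bound holds even if $g$ is given in full. The upper bound follows from (13) with $M_k=g(W_k)$.

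## 5 Instances

We now evaluate the constant and compare it with the floors of specific actors. The proofs are in Appendix E.

### 5.1 Euclidean Norms

**Theorem 8.** Every norm satisfies $1\le C_\dagger<2$. Moreover, $C_\dagger=1$ if and only if $\|\cdot\|_\dagger$ is induced by an inner product.

Thus the Euclidean guarantee of [11], in which the floor equals the bias, extends to no other norm, whatever the algorithm. In the rest of this section, gradients are measured in the nuclear norm.

### 5.2 The Nuclear Norm and the Blended Actor

Let $\Gamma_P:=f'(0)^P$ be the gain of $P$ NSO recursions on small singular values, with $\Gamma_\infty:=\infty$. For example, $f'(0)=3/2$ when $\kappa=2$.

**Lemma 9.** For every $P\in\{0,1,\dots,\infty\}$ and every $M$, we have $\|\Theta_P(M)\|_2\le1$ and

$$
A(M)\ge\max\Big\{\|M\|_F,\ \frac{\|M\|_*}{\chi_P}\Big\},\qquad \chi_P:=\frac12+\sqrt{\frac14+\frac r{\Gamma_P}} .
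$$

Unlike the alignment bound in [1, Lemma 12], this one is informative at every depth.

**Theorem 10 (Nuclear norm).** Let $r\ge4$. Then $C_*=2-2/r$. Moreover, the blended actor (5) has the certificate

$$
\Big(2-\frac2r+\frac r{\Gamma_P},\ \frac{3b}\delta\Big)
$$

at every level $\delta\in(0,b/(2\chi_P)]$.

**Corollary 11 (Optimal nuclear-norm floor).** For $r\ge4$ and every $\delta>0$,

$$
\Big(1-11\sqrt{\frac{\delta}{\gamma(1-\gamma)}}\Big)\Big(2-\frac2r\Big)\delta\ \le\ \mathcal R(\delta)\ \le\ \Big(2-\frac2r\Big)\delta .\tag{9}
$$

On every instance satisfying Assumptions 1 and 2, the blended actor with $b=4\chi_PR_rR_\pi/(1-\gamma)$ and the schedule of Theorem 6 satisfies

$$
\limsup_{T\to\infty}\ \limsup_{K\to\infty}\ \mathbb E\|\nabla J(\widehat W)\|_*\le\Big(2-\frac2r+\frac r{\Gamma_P}\Big)\epsilon_{\rm dist}.
$$

The relative gap in (9) does not depend on the dimension. The threshold $b$ does not involve $\epsilon_{\rm dist}$, and overestimating it enlarges only the vanishing terms.

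### 5.3 Muon, NSGDM, SGDM and AdaNorm Actors

Consider a learner that produces iterates $W_1=0,W_2,\dots$ and returns one of them. Its *available scores* at update $k$ are the matrices $\nabla\log\pi_{W_j}(a|s)$ with $j\le k$ and $s$ a state visited so far. We call it $(G,N)$-*confined* if $W_{k+1}-W_k\in\mathbb RN$ whenever all available scores lie in $\mathbb RG$.

**Theorem 12 (Stalling).** If $\langle Z,N\rangle=0$ and $Z\ne G$, then the set of $(G,N)$-confined learners has floor factor at least $\|Z\|_*/\|Z-G\|_*$.

In the proof, with probability arbitrarily close to one, every iterate has the same true gradient. No choice of stepsize, momentum, frame length or critic avoids this.

A *span method* takes each step in the span of its available scores. Examples are SGDM, NSGDM, AdaNorm, and natural gradient ascent with a damped empirical Fisher matrix.

**Corollary 13 (Span methods).** SGDM, AdaNorm, and the set of all span methods each have floor factor exactly $(1+\sqrt r)/2$. The floor factor of NSGDM lies between $(1+\sqrt r)/2$ and $1+\sqrt r$.

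**Corollary 14 (Muon).** Let $r\ge2$. Muon with the exact polar factor has floor factor $2$. With $P$ NSO recursions, its floor factor $\Phi_P$ satisfies

$$
\max\Big\{1,\ \frac12\sqrt{\frac{r-1}{\Gamma_P}}\Big\}\le\Phi_P\le2+\sqrt{\frac r{\Gamma_P}} .
$$

Hence, for fixed $\kappa$, it stays bounded as $r\to\infty$ if and only if $P\ge\log r/\log f'(0)-\mathcal O(1)$.

### 5.4 Comparison

**Table 1.** Coefficient of $\epsilon_{\rm dist}$ in the nuclear-norm floor, for $r\ge4$.

| Learner | Upper bound in [1] | Floor factor |
|---|---|---|
| Best learner; blended actor with $P=\infty$ | $2$, via Muon | $2-2/r$ |
| Muon, exact polar factor | $2$ | $2$ |
| Muon, $P$ recursions | $1+\chi$, for $P\gtrsim\log r$ | $\asymp1+\sqrt{r/\Gamma_P}$ |
| SGDM, AdaNorm | $\sqrt{2r}$ | $(1+\sqrt r)/2$ |
| NSGDM | $2\sqrt r$ | between $(1+\sqrt r)/2$ and $1+\sqrt r$ |

Every floor in [1] thus has the right order in $r$ once $\chi$ is bounded. Orthogonalization improves the worst-case accuracy of span methods by the factor $(1+\sqrt r)/4$, and additional samples cannot close this gap.

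## 6 Conclusions

The minimax error floor of policy optimization on one trajectory is the mismatch times the centering constant of the norm. In the nuclear norm, exact Muon is within a factor $r/(r-1)$ of every learner, and for $r\ge4$ adding a suitable multiple of the momentum to its direction closes the gap. We do not claim that (4) is efficiently computable for every norm, and we give no closed form for $C_*$ when $r\in\{2,3\}$. The lower bounds use states that matter for the discounted return but are rarely visited, which the assumptions of [1] allow. A smaller uniform guarantee needs more, such as restarts or a coverage condition.

## Appendix A: Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The matrices $E_{ii}$ are the diagonal matrix units, $r=\min\{m,n\}$, and $I_r:=\sum_{i\le r}E_{ii}\in\mathbb R^{m\times n}$.

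Rescaling the norm changes neither $\Phi$ nor $C_\dagger$, so we assume $\|\cdot\|\ge\|\cdot\|_2$. Then $\|\cdot\|_\dagger\le\|\cdot\|_*$. We set $\kappa_\dagger:=\sup_{X\neq0}\|X\|_\dagger/\|X\|_F$.

The maximum in (1) exists because the objective is weakly continuous on a compact set of laws. For a maximizer $Y$, the point $(\mathbb EY,C_\dagger)$ lies in the convex hull of the compact set $\{(X,\|X-\mathbb EY\|_\dagger):\|X\|_\dagger\le1\}$. By Carathéodory's theorem, some maximizer takes at most $mn+2$ values.

## Appendix B: A Family of MDPs

Call $z:\mathbb R^{m\times n}\to[-\frac12,\frac12]$ *admissible* if $\|\nabla z\|_*\le\frac14$ and $\nabla z$ is $\frac14$-Lipschitz from the spectral to the nuclear norm.

Fix $\alpha\in(0,1)$, $\nu\in[0,1]$, admissible functions $p$ and $q$, and a family $(z_\theta)$ of admissible functions. The actions are $a=\pm1$, and $\pi_W(a|s)=(1+az_s(W))/2$. The initial state is $\mathsf s$. Instance $\theta$ is given by the following table, in which $\theta'$ ranges over all indices and $a'=\pm1$.

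| State $s$ | $z_s$ | $R(s,a)$ | Next state |
|---|---|---|---|
| $\mathsf s$ | $0$ | $0$ | $\mathsf h_\theta$ with probability $\alpha$, otherwise $\mathsf o$ |
| $\mathsf h_{\theta'}$ | $z_{\theta'}$ | $a$ | $\mathsf o$ |
| $\mathsf o$ | $0$ | $0$ | $\mathsf o,\mathsf u_+,\mathsf u_-$ with probabilities $\frac12,\frac14,\frac14$ |
| $\mathsf u_+$ | $p$ | $0$ | $\mathsf v_{+,a}$ |
| $\mathsf u_-$ | $q$ | $0$ | $\mathsf v_{-,a}$ |
| $\mathsf v_{+,a'}$ | $q$ | $\nu a'a$ | $\mathsf o$ |
| $\mathsf v_{-,a'}$ | $p$ | $-\nu a'a$ | $\mathsf o$ |

Only the transition from $\mathsf s$ depends on $\theta$.

**Lemma 15.** These instances satisfy Assumptions 1 and 2 with $R_r=R_\pi=L_\pi=1$ and $\tau_{\rm mix}\le10$. Moreover,

$$
J=\alpha\gamma(1-\gamma)z_\theta,\qquad g=\frac{\nu(1-\gamma)}8\,(p\nabla q-q\nabla p).\tag{10}
$$

*Proof.* *Regularity.* The score is $a\nabla z_s/(1+az_s)$, whose denominator is at least $1/2$. Its nuclear norm is at most $1/2$, and its Lipschitz constant is at most $2\cdot\frac14+4\cdot\frac1{16}<1$. From any state, the chain is at $\mathsf o$ two steps later with probability at least $1/4$. Its distance to stationarity after ten steps is therefore at most $(3/4)^5<1/4$.

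*Values.* Substitution shows that the Bellman equation is solved by

$$
V(\mathsf o)=0,\quad V(\mathsf v_{+,a'})=\nu a'q,\quad V(\mathsf v_{-,a'})=-\nu a'p,\quad V(\mathsf u_\pm)=\pm\gamma\nu pq,
$$

together with $V(\mathsf h_{\theta'})=z_{\theta'}$ and $V(\mathsf s)=\alpha\gamma z_\theta$. This gives $J$.

*Stationary PG.* The stationary distribution is

$$
\mu(\mathsf o)=\frac12,\quad \mu(\mathsf u_\pm)=\frac18,\quad \mu(\mathsf v_{+,a'})=\frac{1+a'p}{16},\quad \mu(\mathsf v_{-,a'})=\frac{1+a'q}{16}.
$$

State $s$ contributes $\frac12\mu(s)[Q(s,1)-Q(s,-1)]\nabla z_s$ to $g$. The states $\mathsf u_\pm$ together contribute $\frac{\gamma\nu}8(q\nabla p-p\nabla q)$. The four states $\mathsf v_{\pm,a'}$ contribute $\frac\nu8(p\nabla q-q\nabla p)$. Adding these gives (10). ∎

## Appendix C: Proof of Theorem 3

Let $Y=Y_i$ with probability $w_i>0$ for $i\le d$, and put $\bar Y:=\mathbb EY$.

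*Step 1: a smooth staircase.* Define the 1-periodic function $\psi$ and its primitive $h$ by

$$
\psi(x):=\frac{\alpha^2}{\alpha^4\cos^2\pi x+\sin^2\pi x},\qquad h(x):=\int_0^x\psi .
$$

On $(-\frac12,\frac12)$, we have $h(x)=\pi^{-1}\arctan(\alpha^{-2}\tan\pi x)$. Hence $h(x+1)=h(x)+1$ and $|h(x)-x|\le1$. The inequality of arithmetic and geometric means gives $|\psi'|\le\pi\alpha^{-2}\psi$. The arc $I:=[-\alpha/2,\alpha/2]$ of $\mathbb T:=\mathbb R/\mathbb Z$ has mass

$$
\iota:=\int_I\psi\ \ge\ \frac2\pi\arctan\frac1\alpha\ \ge\ 1-\alpha .
$$

*Step 2: the hidden return.* Draw $\theta=(x^0,\ell)$ uniformly from $[0,1)^d\times[0,1)$. Put

$$
\omega:=\frac{2\delta}{\alpha\gamma(1-\gamma)}\le\frac{\alpha}{6\Lambda},\qquad x_i:=x_i^0+\omega\langle Y_i,W\rangle .
$$

Let $t$ be the unique solution of $\sum_iw_ih(x_i-t)=\ell$. It is smooth in $(W,\theta)$ by the implicit function theorem. Define

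$$
\xi_i:=x_i-t,\quad S(\xi):=\sum_iw_i\psi(\xi_i),\quad \hat w_i:=\frac{w_i\psi(\xi_i)}{S(\xi)},\quad z_\theta(W):=\frac12\Big(\sum_iw_i\xi_i-\ell\Big).
$$

The $\hat w_i$ are convex weights, and $\nabla t=\omega\sum_i\hat w_iY_i$. Therefore

$$
|z_\theta|=\frac12\Big|\sum_iw_i(\xi_i-h(\xi_i))\Big|\le\frac12,\qquad \nabla z_\theta=\frac\omega2\Big(\bar Y-\sum_i\hat w_iY_i\Big).
$$

In particular, $\|\nabla z_\theta\|_*\le\omega\Lambda\le1/4$.

Let a dot denote the derivative along a direction of spectral norm one. Then $|\dot\xi_i|\le2\omega\Lambda$, so $c_i:=\dot\xi_i\psi'(\xi_i)/\psi(\xi_i)$ satisfies $|c_i|\le2\pi\omega\Lambda/\alpha^2$. The derivative of $\hat w_i$ is $\hat w_i(c_i-\sum_j\hat w_jc_j)$. Thus the derivative of $\nabla z_\theta$ has nuclear norm at most $2\pi\omega^2\Lambda^2/\alpha^2\le\pi/18<1/4$, and $z_\theta$ is admissible.

*Step 3: a constant stationary PG.* Take

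$$
p=\frac12\cos\frac{\langle\bar Y,W\rangle}{2\Lambda},\qquad q=\frac12\sin\frac{\langle\bar Y,W\rangle}{2\Lambda},\qquad \nu=\frac{64\Lambda\delta}{1-\gamma}\le\frac{16\alpha^2}3<1 .
$$

Both functions are admissible, and (10) gives

$$
g\equiv\delta\bar Y,\qquad \nabla J=\delta\Big(\bar Y-\sum_i\hat w_iY_i\Big).
$$

The difference is $\delta$ times a convex combination of the $Y_i$. Hence every instance lies in $\mathfrak M(\delta)$.

*Step 4: the gradient at a fixed parameter.* Fix $W$ and $x^0$. As $\ell$ ranges over $[0,1)$, the solution $t$ ranges monotonically over an interval of length one, and $|d\ell/dt|=S(x-t\mathbf 1)$. For a continuous function $\Psi$ on $\mathbb T^d$, periodicity in $t$ gives

$$
\int_0^1\Psi(\xi)\,d\ell=\int_0^1(\Psi S)(x-t\mathbf 1)\,dt .
$$

Averaging over $x^0$ yields $\mathbb E_\theta\Psi(\xi)=\int_{\mathbb T^d}\Psi S$. Choose $\Psi=\|\sum_i\hat w_i(Y_i-\bar Y)\|_\dagger$. The factor $S$ cancels the denominator of $\hat w_i$, so for every $W$,

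$$
\mathbb E_\theta\|\nabla J(W)\|_\dagger=\delta\int_{\mathbb T^d}\|X(\xi)\|_\dagger\,d\xi,\qquad X(\xi):=\sum_iw_i\psi(\xi_i)(Y_i-\bar Y).\tag{11}
$$

*Step 5: the integral.* Let $\mathcal B_i$ be the set on which $\xi_i$ is the only coordinate in $I$. These sets are disjoint. For $j\ne i$,

$$
\int_{\mathcal B_i}\psi(\xi_i)\,d\xi=\iota(1-\alpha)^{d-1},\qquad \int_{\mathcal B_i}\psi(\xi_j)\,d\xi=\alpha(1-\iota)(1-\alpha)^{d-2}.
$$

Since $\sum_jw_j(Y_j-\bar Y)=0$, we get $\int_{\mathcal B_i}X=(\iota-\alpha)(1-\alpha)^{d-2}w_i(Y_i-\bar Y)$. Consequently,

$$
\int\|X\|_\dagger\ge\sum_i\Big\|\int_{\mathcal B_i}X\Big\|_\dagger\ge(1-2\alpha)(1-\alpha)^{d-2}\,\mathbb E\|Y-\bar Y\|_\dagger .\tag{12}
$$

For the nuclear norm, take $d=r$, $Y_i=E_{ii}$ and $w_i=1/r$. Then $X$ is diagonal, and its entries $X_{ii}=\frac1r\big[\psi(\xi_i)-\frac1r\sum_j\psi(\xi_j)\big]$ sum to zero. Hence

$$
\int\|X\|_*=2\sum_i\int\max\{X_{ii},0\}\ge2\sum_i\int_{\{\xi_i\in I\}}X_{ii}=\Big(2-\frac2r\Big)(\iota-\alpha)\ge\Big(2-\frac2r\Big)(1-2\alpha).
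$$

*Step 6: what the learner sees.* The event $\{s_1=\mathsf o\}$ has probability $1-\alpha$ and is independent of $\theta$. On this event, no later transition depends on $\theta$. So, conditionally on it, $\theta$ is uniform and independent of $\widehat W$. By (11),

$$
\mathbb E\|\nabla J(\widehat W)\|_\dagger\ge(1-\alpha)\,\delta\int\|X\|_\dagger .
$$

Step 5 now gives both claims, because $(1-\alpha)^{d-1}(1-2\alpha)\ge1-(d+1)\alpha$ and $(1-\alpha)(1-2\alpha)\ge1-3\alpha$. ∎

## Appendix D: Proofs of Lemma 5 and Theorem 6

**Proof of Lemma 5.** The inner maximum in (4) is unchanged if we maximize $\mathbb E[\|Z\|_\dagger-\langle Z,N\rangle]$ over all laws on the ball $\{\|Z-M\|_\dagger\le\delta\}$. This payoff is continuous and affine in the law and in $N$, and both domains are compact and convex. By the minimax theorem [23], the value of (4) is

$$
\max_{\text{laws}}\big\{\mathbb E\|Z\|_\dagger-\|\mathbb EZ\|_\dagger\big\}\le\max_{\text{laws}}\mathbb E\|Z-\mathbb EZ\|_\dagger=C_\dagger\delta .
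$$

This is the certificate. For measurability, add $\varepsilon\|N\|_F^2$ to the objective in (4). Its unique minimizer is continuous in $M$ and converges to $N^{\rm reg}_\delta(M)$ as $\varepsilon\downarrow0$. ∎

**Proof of Theorem 6.** *Tracking.* We follow [1, Lemma 8], but compare the momentum with $g$. Let $e_k:=M_k-g(W_k)$. By (2),

$$
e_1=D_1+u_1,\qquad e_k=\eta e_{k-1}+(1-\eta)D_k+\eta(D_k-\widetilde D_k)+u_k\quad(k\ge2).
$$

Here $u_1$ is the conditionally centered $G_1$, and $u_k$ is the conditionally centered $(1-\eta)G_k+\eta(G_k-\widetilde G_k)$. These martingale differences are orthogonal. By Lemma 4, their root-mean-square Frobenius norms are at most $\bar\sigma$ for $k=1$ and $(1-\eta)\bar\sigma+\eta C_F\beta$ for $k\ge2$. Unrolling and using $\sum_{j\ge0}\eta^{2j}\le1/(1-\eta)$ gives

$$
\mathbb E\|e_k\|_\dagger\le B_F+\frac{\eta D_F\beta}{1-\eta}+\kappa_\dagger\Big[\eta^{k-1}\bar\sigma+\sqrt{1-\eta}\,\bar\sigma+\frac{\eta C_F\beta}{\sqrt{1-\eta}}\Big].
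$$

*Ascent.* The matrix $Z=\nabla J(W_k)+e_k$ satisfies $\|Z-M_k\|_\dagger=\|\nabla J(W_k)-g(W_k)\|_\dagger\le\delta$. The certificate and the smoothness of $J$ give

$$
\begin{aligned}
\|\nabla J(W_k)\|_\dagger&\le\varphi\delta+\lambda\langle\nabla J(W_k),N(M_k)\rangle+(1+\lambda)\|e_k\|_\dagger\\
&\le\varphi\delta+\lambda\Big[\frac{J(W_{k+1})-J(W_k)}\beta+\frac{L\beta}2\Big]+(1+\lambda)\|e_k\|_\dagger .
\end{aligned}\tag{13}
$$

Averaging over $k\le K$ and taking expectations gives (7). Substituting the schedule gives (8). ∎

## Appendix E: Proofs for the Instances

### E.1 Proof of Theorem 8

A symmetric pair of unit matrices shows that $C_\dagger\ge1$. If a maximizer $Y$ takes $d$ values and $Y'$ is an independent copy, then

$$
C_\dagger\le\mathbb E\|Y-Y'\|_\dagger\le2\Pr(Y\ne Y')\le2-2/d .
$$

For an inner-product norm, $\mathbb E\|Y-\mathbb EY\|_\dagger^2\le\mathbb E\|Y\|_\dagger^2\le1$, so $C_\dagger=1$.

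Conversely, suppose that $C_\dagger=1$. Choosing a norming matrix on each line gives a map $j$ with

$$
\|j(X)\|=\|X\|_\dagger,\qquad\langle X,j(X)\rangle=\|X\|_\dagger^2,\qquad j(tX)=tj(X)\quad(t\in\mathbb R).
$$

Let $X_1+X_2+X_3=0$ with all $X_i\ne0$, scaled so that the numbers $w_i:=\|X_i\|_\dagger$ sum to one. Put $Y_i:=X_i/w_i$ and $B:=\sum_ij(X_i)=\sum_iw_ij(Y_i)$.

If $B\ne0$, choose $Z$ with $\|Z\|_\dagger=1$ and $\langle Z,B\rangle<0$. Let $Y$ equal $Z$ with probability $t$ and $Y_i$ with probability $(1-t)w_i$. Then $\mathbb EY=tZ$. Pairing $Y_i-tZ$ with $j(Y_i)$ gives

$$
\mathbb E\|Y-\mathbb EY\|_\dagger\ge(1-t)(1-t\langle Z,B\rangle)+t(1-t)=1-t\langle Z,B\rangle-\mathcal O(t^2).
$$

This exceeds one for small $t>0$, a contradiction. Hence $B=0$. So $j$ is linear, and $\|X\|_\dagger^2=\langle X,j(X)\rangle$ is a quadratic form. ∎

### E.2 Proof of Lemma 9

Let $x\in(0,1)$ and $u:=1-x^2$. The sum defining $f(x)/x$ truncates the series of $(1-u)^{-1/2}$, which has positive coefficients. Hence

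$$
x\le f(x)<1,\qquad f'(0)\,x\,u^{\kappa-1}\le f(x)\le f'(0)\,x .
$$

The square of that sum is at least $\sum_{i<\kappa}u^i$. This gives the residual bound $1-f(x)^2\le u^\kappa$ of [9]. Dividing by $1+f(x)\ge1+x$, we get $1-f(x)\le(1-x)u^{\kappa-1}$. Thus each recursion multiplies the odds $x/(1-x)$ by at least $f'(0)$. For finite $P$, on $[0,1]$,

$$
\max\Big\{x,\frac{\Gamma_Px}{1+\Gamma_Px}\Big\}\le f^P(x)\le\min\{1,\Gamma_Px\}.
$$

Normalize $\|M\|_F=1$, let $x_1,\dots,x_r$ be its singular values, and put $\Sigma:=\sum_ix_i$. Then $A(M)\ge\sum_ix_i^2=1$. The Cauchy-Schwarz inequality also gives

$$
A(M)\ge\sum_i\frac{\Gamma_Px_i^2}{1+\Gamma_Px_i}\ge\frac{\Gamma_P\Sigma^2}{r+\Gamma_P\Sigma}.
$$

So $y:=\Sigma/A(M)$ satisfies $y\le\Sigma$ and $y\le1+r/(\Gamma_P\Sigma)$. Therefore $y(y-1)\le r/\Gamma_P$, which means $y\le\chi_P$. The cases $P=\infty$ and $M=0$ are immediate. ∎

### E.3 Proofs of Theorem 10 and Corollary 11

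Let $\varsigma:=1-4/r\in[0,1)$.

*Step 1: a matrix inequality.* We claim that, for every $M$ and every $Y$ with $\|Y\|_*\le1$,

$$
\|M-Y\|_*+2\langle Y,M\rangle\le\varsigma\|M\|_*+2\|M\|_F^2+1+\frac2r .\tag{14}
$$

The left side is convex in $Y$, so we may take $Y=xy^\top$ with unit vectors $x$ and $y$. After transposing if needed, assume $m=r\le n$. Choose $O$ with orthonormal rows such that $\|M-Y\|_*=\langle O,M-Y\rangle$.

The vector $O^\top x$ has unit length. Let $H$ be a Householder reflection, or the identity, with $Hy=O^\top x$, and put $O':=OH$. Then $O'$ has orthonormal rows, and

$$
\langle O',Y\rangle=1,\qquad \langle O,O'\rangle\ge r-2,\qquad \langle O',M\rangle\le\|M\|_* .
$$

Expanding the square gives

$$
\|O+2Y-\varsigma O'\|_F^2\le r+4+\varsigma^2r+4\langle O,Y\rangle-2\varsigma(r-2)-4\varsigma=\frac{16}r+4+4\langle O,Y\rangle .
$$

Therefore

$$
\begin{aligned}
\|M-Y\|_*+2\langle Y,M\rangle-\varsigma\|M\|_*-2\|M\|_F^2
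&\le\langle O+2Y-\varsigma O',M\rangle-2\|M\|_F^2-\langle O,Y\rangle\\
&\le\tfrac18\|O+2Y-\varsigma O'\|_F^2-\langle O,Y\rangle\\
&\le\frac2r+\frac{1-\langle O,Y\rangle}2 .
\end{aligned}
$$

Since $\langle O,Y\rangle\ge-1$, this proves (14).

*Step 2: the unclipped direction.* Write $A=A(M)$ and $\chi=\chi_P$. By Lemma 9,

$$
(\|M\|_*-1)-A(A-1)\le(1+\chi)A-A^2-1\le\frac{(\chi-1)(\chi+3)}4\le\chi(\chi-1)=\frac r{\Gamma_P}.
$$

Also $\langle M-Y,\Theta_P(M)\rangle\ge A-1$. Hence

$$
\langle M-Y,U(M)\rangle\ge2\|M\|_F^2-2\langle Y,M\rangle+\varsigma(\|M\|_*-1)-\frac r{\Gamma_P}\ge\|M-Y\|_*-\varphi ,
$$

where $\varphi:=2-2/r+r/\Gamma_P$ and the last step is (14). Since $U$ is positively homogeneous, rescaling gives

$$
\|Z\|_*\le\varphi\delta+\delta^{-1}\langle Z,U(M)\rangle\qquad\text{whenever }\|Z-M\|_*\le\delta .\tag{15}
$$

*Step 3: the constant.* For a random $Y$ in the unit ball, apply (15) with $P=\infty$, $\delta=1$, $M=\mathbb EY$ and $Z=M-Y$. Taking expectations gives $C_*\le2-2/r$. Equality holds for $Y$ uniform on $E_{11},\dots,E_{rr}$.

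*Step 4: clipping.* Lemma 9 gives $\|U(M)\|_2\le3A(M)$, so $\|N_b^{\rm bl}(M)\|_2\le1$. If $A(M)\le b$, then (15) is the claimed certificate.

Otherwise write $M=tM_0$ with $t>1$ and $A(M_0)=b$. Then $(3b/\delta)N^{\rm bl}_b(M)=U(M_0)/\delta$ and $b\le\|M_0\|_*\le\chi b$. Since $b\ge2\chi\delta$,

$$
\langle M_0,U(M_0)\rangle=2\|M_0\|_F^2+\varsigma b^2\ge\Big(1-\frac2r\Big)b^2\ge\frac{b^2}2\ge\delta\|M_0\|_* .
$$

Apply (15) to $M_0$ and $Z-(t-1)M_0$, and add $(t-1)\|M_0\|_*\le(t-1)\langle M_0,U(M_0)\rangle/\delta$. The triangle inequality gives $\|Z\|_*\le\varphi\delta+\langle Z,U(M_0)\rangle/\delta$. This proves Theorem 10.

*Corollary 11.* The upper bound in (9) follows from Corollary 7. For the lower bound, use Theorem 3 with $\alpha^2=12\delta/[\gamma(1-\gamma)]$ and $3\sqrt{12}<11$. If this $\alpha$ exceeds $1/3$, the left side of (9) is negative.

Both $g$ and $\nabla J$ are averages of $Q_W\nabla\log\pi_W$. Hence $\epsilon_{\rm dist}\le2R_rR_\pi/(1-\gamma)=b/(2\chi_P)$. The last claim follows from (8) with $\delta=\epsilon_{\rm dist}$, or with $\delta\downarrow0$ if $\epsilon_{\rm dist}=0$. ∎

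### E.4 Proof of Theorem 12

Rescale $G$ and $Z$ by a common factor so that both have nuclear norm at most $1/4$. Fix $\alpha\in(0,1)$, and put $x:=\langle G,W\rangle$ and $y:=\langle Z,W\rangle$. Use Appendix B with a single index $\theta$ and

$$
p=\tfrac12\operatorname{sech}y\,\cos x,\qquad q=\tfrac12\operatorname{sech}y\,\sin x,\qquad z_\theta=\tfrac1{32}\tanh y,\qquad\nu=\alpha\gamma .
$$

These functions are admissible, since $\operatorname{sech}$, $\tanh$ and their first two derivatives are bounded by one. With $c_0:=\alpha\gamma(1-\gamma)/32$, formula (10) gives

$$
g=c_0\operatorname{sech}^2(y)\,G,\qquad\nabla J=c_0\operatorname{sech}^2(y)\,Z,\qquad\epsilon_{\rm dist}=c_0\|Z-G\|_* .
$$

Since $\operatorname{sech}'(0)=0$, on the hyperplane $\{y=0\}$ the scores at all states other than $\mathsf h_\theta$ lie in $\mathbb RG$. With probability $1-\alpha$, the state $\mathsf h_\theta$ is never visited. On that event, $\langle Z,N\rangle=0$ and induction show that all iterates of a confined learner stay on the hyperplane. There $\nabla J=c_0Z$.

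Thus the floor factor is at least $(1-\alpha)\|Z\|_*/\|Z-G\|_*$. Let $\alpha\downarrow0$. ∎

### E.5 Proofs of Corollaries 13 and 14

**Span methods.** Every span method is $(G,G)$-confined. Take

$$
G=\frac{I_r}{2\sqrt r}-\frac{E_{11}}2,\qquad Z=\frac{I_r}{2\sqrt r}+\frac{E_{11}}2 .
$$

Then $\langle Z,G\rangle=0$, $\|Z-G\|_*=1$ and $\|Z\|_*=(1+\sqrt r)/2$. Theorem 12 gives all the lower bounds in Corollary 13.

For the upper bound, let $M=Z+Y$ with $\|Y\|_*\le\delta$. Since $\|Z+Y/2\|_F^2=\langle Z,M\rangle+\|Y\|_F^2/4$,

$$
\|Z\|_*\le\frac\delta2+\sqrt r\,\|Z+Y/2\|_F\le\frac\delta2+\sqrt r\Big(\frac\delta4+\frac{\|Z+Y/2\|_F^2}\delta\Big)\le\frac{1+\sqrt r}2\,\delta+\frac{\sqrt r}\delta\langle Z,M\rangle .
$$

For $\eta=0$, we have $\|M_k\|_*\le R_g$. On these momenta, $N(M)=M/R_g$ has the certificate $((1+\sqrt r)/2,\ \sqrt rR_g/\delta)$. In (7), let $K\to\infty$, then $\beta\to0$, then $T\to\infty$. The limit is $(1+\sqrt r)\delta/2$. This actor is plain SGD, which is a tuning of SGDM and also of AdaNorm with a frozen accumulator.

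The NSGDM direction $M/\|M\|_F$ has spectral norm at most one and alignment factor $\sqrt r$. So (3) and (8) bound its floor factor by $1+\sqrt r$.

**Muon.** By Lemma 9, (3) and (8), we have $\Phi_P\le1+\chi_P\le2+\sqrt{r/\Gamma_P}$. Corollary 7 and Theorem 8 give $\Phi_P\ge1$. The momentum is a linear combination of available scores, and $\Theta_P(tG)=\operatorname{sign}(t)\Theta_P(G)$. Hence Muon is $(G,\Theta_P(G))$-confined for every $G$.

For $P=\infty$, take $G=E_{11}+\varepsilon E_{22}$ and $Z=E_{11}-E_{22}$. Theorem 12 gives the lower bound $2/(1+\varepsilon)$ for every $\varepsilon>0$.

For finite $P$, take $G=x_1E_{11}+x\sum_{i\ge2}E_{ii}$ with $x_1,x>0$, $\|G\|_F=1$ and $x/x_1=[(r-1)\Gamma_P]^{-1/2}$. Put $Z:=G-tE_{11}$, where

$$
t:=x_1+\frac{(r-1)\,x\,f^P(x)}{f^P(x_1)}\le x_1+\frac{(r-1)\Gamma_Px^2}{x_1}=2x_1 .
$$

Then $\langle Z,\Theta_P(G)\rangle=0$, and Theorem 12 gives

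$$
\Phi_P\ge\frac{\|Z\|_*}t\ge\frac{(r-1)x}{2x_1}=\frac12\sqrt{\frac{r-1}{\Gamma_P}} .\qquad∎
$$
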